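# When Epsilon-Greedy Succeeds: Matching Instance-Wise Bounds for Myopic Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Myopic rules such as ε-greedy solve some reinforcement learning tasks quickly and need exponential time on others. Existing theory gives sufficient conditions for success, notably a large myopic exploration gap. We show that this condition is far from necessary, and we replace it with conditions that come with matching lower bounds on each instance.

With general function approximation and regression solved to statistical accuracy, the worst-case sample complexity is determined by the Bellman error that suboptimal value functions incur under their own exploration policies. For exact least squares in finite MDPs, we prove finite-sample upper and lower bounds in terms of the probability of trying an improving action. As ε → 0, the learning time from the worst initialization is $\Theta(\varepsilon^{-k^\star})$ for an explicit integer $k^\star$, the critical depth of the MDP. This holds for generic rewards, for deterministic MDPs, and for every MDP with noisy rewards, including those with plateaus of tied actions. The same integer determines the best regret exponent and the decay schedules for ε that converge. Finally, it is NP-hard to predict whether ε-greedy needs polynomially or exponentially many episodes.

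## 1 Introduction

Most value-based agents explore by adding noise to their greedy policy. Dann, Mansour, Mohri, Sekhari and Sridharan (2022) gave a general analysis of this practice. Their myopic exploration gap $\alpha$ is large when the data collected around any suboptimal policy cover some better policy. They proved a sample complexity of order $1/\alpha^2$ and constructed MDPs on which this order is attained.

This does not identify the tasks on which myopic exploration works. If $\alpha$ is tiny for a given task, the upper bound is uninformative, and the lower bound concerns other tasks. We therefore ask:

> *Given an MDP, how long does ε-greedy take to learn that MDP, and which of its properties is responsible?*

A lower bound on a prescribed instance is difficult because ε-greedy has a second source of exploration. Estimation errors change the greedy policy, which leads the agent to new states, where it makes new estimation errors. When actions are tied, as they often are under sparse rewards, these changes need never stop. A specially constructed instance can avoid this effect, but an instance-wise theory must control it.

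Our contributions are as follows. Like the guarantee of Dann et al., they concern the worst case over initializations.

- For any complete function class and any exploration mapping, we determine the sample complexity under approximate regression, up to horizon, dimension and logarithmic factors (Theorem 1). The answer can be exponentially smaller than $1/\alpha^2$.
- For exact least squares in finite MDPs, we give finite-sample upper and lower bounds (Theorem 2) and the exact order $\Theta(\varepsilon^{-k^\star})$ (Theorem 3). In particular, switching among tied noisy actions does not change the exponent.
- We show that the best regret with constant ε is $\Theta(T^{k^\star/(k^\star+1)})$. For generic rewards, a decaying schedule converges if and only if $\sum_t\varepsilon_t^{k^\star}=\infty$, for both fitted Q-iteration and Q-learning (Theorem 4).
- We show that no criterion for success can be checked in polynomial time unless P = NP (Theorem 5).

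## 2 Preliminaries

**Episodic MDP.** An episode starts at a fixed state $x_1$ and lasts at most $H$ steps. Each state records its step $h$. A *pair* is a state-action pair $z=(x,a)$. Given the pair, the reward and next state are independent. Rewards are nonnegative, and their sum over an episode is almost surely at most 1.

A *finite* MDP has $S$ states, all reachable, at most $A$ actions per state, and $Z\le SA$ pairs. Its smallest positive transition probability is $p$. Its rewards are *noisy* if every reward distribution has positive variance.

**Policies and value functions.** The symbol $\pi$ denotes a deterministic Markov policy. Its value functions are $Q^\pi$ and $V^\pi$, and its advantage is $\mathrm{Adv}^\pi(x,a)=Q^\pi(x,a)-V^\pi(x)$.

Fix $\lambda\ge0$. Call $\pi$ *bad* if $V^\pi(x_1)<V^\star(x_1)-\lambda$. We assume that a bad policy exists.

**Value function class.** Let $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ consist of $[0,1]$-valued functions, with $f_{H+1}=0$. The greedy policy of $f$ is $\pi^f$. Write
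$$(\mathcal T_hg)(z)=\mathbb E\big[r+\max_a g(x',a)\mid z\big],\qquad \mathcal E_hf=f_h-\mathcal T_hf_{h+1}.$$

**Assumption 1.** $Q^\star\in\mathcal F$, and $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h$.

For a run of $T\ge2$ episodes, let $\bar N$ be the sum over $h$ of the $\ell_\infty$ covering numbers of $\mathcal F_h$ at radius $1/T$. Let $d\ge1$ bound the Bellman Eluder dimension of $\mathcal F$ with respect to point masses, at scale $T^{-1/2}$ (Jin et al., 2021; see Appendix F).

## 3 RL with Myopic Exploration

We study the algorithm of Dann et al., with an explicit optimization tolerance $\beta\ge0$.

**Algorithm 1.** In episode $t=1,2,\dots$:

1. For $h=H,\dots,1$, choose $f_{t,h}\in\mathcal F_h$ whose loss is within $\beta$ of the infimum over $g\in\mathcal F_h$ of
$$\mathcal L_h(g,f_{t,h+1})=\sum_{(z,r,x')}\big(g(z)-r-\max_a f_{t,h+1}(x',a)\big)^2 .$$
The sum runs over all earlier transitions at step $h$.
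2. Collect one episode with the policy $\mathsf{expl}(f_t)$.

Write $\pi_t=\pi^{f_t}$. Episode $t$ is a *mistake* if $\pi_t$ is bad, and $\mathrm{Mis}_T$ counts the mistakes in the first $T$ episodes.

The ε-greedy version $\tilde\pi$ of $\pi$ tosses a coin at every step. The coin *fires* with probability ε, in which case the action is uniformly random. Otherwise the action is $\pi(x)$. We always take $\varepsilon\le1/(2H)$, so with probability at least $1/2$ no coin fires in the rest of an episode.

In a finite MDP, *tabular FQI* is Algorithm 1 with unrestricted tables, $\beta=0$ and ε-greedy exploration. At a visited pair, $f_t(z)$ is the sample mean of $r+\max_a f_t(x',a)$. An unvisited pair keeps its initial value in $[0,1]$.

An *initialization* consists of these initial values and a priority order for breaking ties. The algorithm is *started at $\pi$* if the initial values are zero and $\pi(x)$ has top priority at every $x$. With zero initial values and a random priority order, every such start has positive probability.

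## 4 Self-Error and Trap Depth

Our first quantity measures how quickly a value function generates evidence against itself.

**Definition 1 (self-error).**
$$\sigma(f)=\sum_{h=1}^H\mathbb E_{\mathsf{expl}(f)}\big[(\mathcal E_hf)^2(x_h,a_h)\big],\qquad \sigma_\star=\inf\{\sigma(f): f\in\mathcal F,\ \pi^f\text{ is bad}\}.$$

For ε-greedy, we can instead work with the MDP alone. A pair $(x,a)$ is a *deviation* from $\pi$ if $a\ne\pi(x)$. A deviation is *improving* if its advantage is positive and a *tie* if its advantage is zero.

**Definition 2 (escape probabilities).** For $\Delta\in(0,1]$, let
$$q^+_\Delta(\pi)=\mathbb P_{\tilde\pi}(\text{the episode contains a deviation with }\mathrm{Adv}^\pi\ge\Delta),$$
$$q^-_\Delta(\pi)=\mathbb P_{\tilde\pi}(\text{the episode contains a deviation with }\mathrm{Adv}^\pi>-\Delta).$$

**Definition 3 (trap depth).** In a finite MDP, the *depth* $D_\pi$ of a state or pair is the least number of deviations from $\pi$ on a feasible path from $x_1$ that ends with it. Set
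$$k(\pi)=\min\{D_\pi(z):\mathrm{Adv}^\pi(z)>0\},\qquad k^\star=\max_{\pi\text{ bad}}k(\pi).$$
We call $k^\star$ the *critical depth*. It lies between 1 and $H$.

The improving pair may lie at a state that $\pi$ never visits, so adopting it need not increase the return. This is the main difference from the myopic exploration gap.

## 5 When Are Traps Shallow?

If actions do not affect transitions, every state has depth zero and $k^\star=1$. A combination lock has $k^\star=H$. We now compare our quantities with $\alpha$.

### 5.1 Relation to the Myopic Exploration Gap

The gap $\alpha(f)$ is the supremum of $(V^{\pi'}(x_1)-V^{\pi^f}(x_1))/\sqrt c$ over greedy policies $\pi'$ of $\mathcal F$ and admissible $c\ge1$. Here $c$ is admissible if, for every member of $\mathcal F$ and every step, the mean squared Bellman error under each of $\pi'$ and $\pi^f$ is at most $c$ times that under $\mathsf{expl}(f)$.

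**Lemma 1.** *(a) For every exploration mapping, $\sigma(f)\ge\alpha(f)^2/(4H)$.*

*(b) For ε-greedy, let $G(\pi)=\sum_h\mathbb E_{\tilde\pi}[(\mathrm{Adv}^\pi(x_h,a_h))_+^2]$. Then $\sigma(f)\ge G(\pi^f)/(8H^2)$ for every $f$. Conversely, $f=\min(Q^\pi,V^\pi)$, with ties broken toward $\pi$, satisfies $\pi^f=\pi$ and $\sigma(f)=G(\pi)$.*

For classes that contain the functions in (b), self-error is therefore a one-step property of the MDP, up to a factor $8H^2$.

### 5.2 A Side Trail

Let $\lambda=0$ and $L\ge2$. At $x_1$, the action *safe* pays $1/2$ and ends the episode, while *trail* enters a chain of $L$ states. In each of these, *go* pays $1/L$ and advances, while *quit* ends the episode.

Consider the policy that plays safe and would quit everywhere. Any better deterministic policy deviates from it more than $L/2$ times. For the tabular class, this gives $1/\alpha^2\ge(2/\varepsilon)^{L/2}$.

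However, $k^\star=2$. If a policy quits somewhere, going on at its first quitting state has advantage at least $1/L$ and depth at most 2. If a bad policy never quits, entering the trail improves it. Thus $q^+_{1/L}\ge\varepsilon^2/8$ for every bad policy, and Theorem 2 bounds the expected number of mistakes by $\mathrm{poly}(L)/\varepsilon^2$. The agent learns the trail during exploratory episodes, long before the trail beats the safe action.

## 6 Theoretical Guarantees

We begin with function approximation. The *lazy solver* started at $f$ sets $f_1=f$. It keeps its previous estimate whenever that estimate meets the tolerance at every step, and otherwise refits.

**Theorem 1 (function approximation).** *Suppose Assumption 1 holds. Let $\delta\le1/4$ and $\iota=C\ln(2\bar N/\delta)$, where $C$ is a large absolute constant.*

*(a) For every solver, with probability at least $1-\delta$,*
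$$\mathrm{Mis}_T=O\!\left(\frac{Hd(\beta+\iota)\ln T}{\sigma_\star}\right).$$

*(b) If $\beta\ge4\iota$, $f\in\mathcal F$ and $\pi^f$ is bad, then the lazy solver started at $f$ satisfies, with probability at least $1/2$,*
$$\mathrm{Mis}_T\ge\min\left\{T,\frac{\beta}{12\sigma(f)}\right\}.$$

When the tolerance is at least the statistical error, the worst-case mistake count on every instance is thus $\min\{T,\beta/\sigma_\star\}$, within a factor $O(Hd\ln T)$.

With $\beta=0$, part (a) and Lemma 1 give the rate $\tilde O(H^2d\iota/\alpha^2)$ of Dann et al. We use the point-mass version of the Bellman Eluder dimension, whereas they use the version induced by greedy policies.

### 6.1 Upper and Lower Bounds for Exact Least Squares

A lazy solver can ignore sampling noise. The remaining results concern the exact algorithm, which cannot.

**Theorem 2 (finite-sample bounds).** *For every finite MDP and $\Delta\in(0,1]$, tabular FQI satisfies the following with $W=\tilde O(S^2AH^2/\Delta^2)$.*

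*(a) From every initialization,*
$$\mathbb E\,\mathrm{Mis}_\infty\le\frac{22W}{\Delta}\max_{\pi\text{ bad}}\frac1{q^+_\Delta(\pi)}.$$

*(b) Suppose $\varepsilon\le\Delta^2/(512HW)$ and the algorithm is started at $\pi$. With probability at least $1/2$, we have $V^{\pi_t}\le V^\pi$ for all $t\le1+1/(4q^-_\Delta(\pi))$.*

The bounds match up to the polynomial factor $88W/\Delta$ whenever a maximizing policy has no deviation with advantage in $(-\Delta,\Delta)$.

A small change of rewards removes this proviso. Suppose all episodes have length $H$ and $\Delta\le1/(2H)$. Replace $r$ by $(r+2\Delta\mathbf 1\{a=\pi(x)\})/(1+2H\Delta)$, which changes returns by at most $2H\Delta$. Every deviation that had advantage below $\Delta$ now has advantage below $-\Delta/2$. Part (b), with margin $\Delta/2$, then gives a trapping time of at least $1/(4q_\Delta^+(\pi))$ on the modified MDP, where $q^+_\Delta$ refers to the original one.

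The next theorem gives the exact dependence on ε and treats ties without changing the MDP.

**Theorem 3 (exact order).** *Fix a finite MDP and a bad policy $\pi$ with $k(\pi)=k^\star$. There are constants $c,C,\varepsilon_0>0$, independent of ε, for which tabular FQI satisfies the following.*

*(a) From every initialization, $\mathbb E\,\mathrm{Mis}_\infty\le C\varepsilon^{-k^\star}$.*

*(b) Suppose that the rewards are noisy, or the MDP is deterministic, or $\pi$ has no ties. If $\varepsilon\le\varepsilon_0$ and the algorithm is started at $\pi$, then with probability at least $1/2$ its first $\lfloor c\varepsilon^{-k^\star}\rfloor$ episodes are all mistakes.*

For fixed transitions, the advantage of a deviation is a nonzero linear function of the mean rewards. Hence, for Lebesgue-almost every vector of mean rewards, no policy has ties.

### 6.2 Regret and Decaying Exploration

Let $\mathrm{Reg}(T)=\sum_{t\le T}(V^\star(x_1)-V^{\tilde\pi_t}(x_1))$.

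**Corollary 1.** *Take $\lambda=0$. Suppose one of the conditions in Theorem 3(b) holds and some action at $x_1$ is suboptimal. Then, as $T\to\infty$,*
$$\inf_{0<\varepsilon\le1/(2H)}\ \sup_{\text{initializations}}\mathbb E\,\mathrm{Reg}(T)=\Theta\big(T^{k^\star/(k^\star+1)}\big).$$

Dann et al. leave decreasing exploration rates open. We treat them for tabular FQI and for Q-learning. On the $n$-th visit to $z$, Q-learning moves $f(z)$ toward $r+\max_af(x',a)$ with step size $\eta_n\in(0,1]$, where $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$.

**Theorem 4 (schedules).** *Run either algorithm on a finite MDP with deterministic rates $\varepsilon_t\in(0,1/(2H)]$. Let $\pi$ be bad with $k(\pi)=k^\star$.*

*(a) If $\sum_t\varepsilon_t^{k^\star}=\infty$, then from every initialization there are almost surely finitely many mistakes.*

*(b) If $\sum_t\varepsilon_t^{k^\star}<\infty$ and $\pi$ has no ties, then, with positive probability, the algorithm started at $\pi$ makes a mistake in all but finitely many episodes.*

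*(c) For tabular FQI with noisy rewards, the conclusion of (b) holds even with ties, provided $\varepsilon_t=O(t^{-\gamma})$ for some $\gamma>1/k^\star$.*

Part (a) does not require every pair to be visited infinitely often.

### 6.3 Hardness of Predicting Success

The quantities $q^\pm_\Delta(\pi)$ and $k(\pi)$ are easy to compute for one policy. The search over policies is inherently hard.

**Theorem 5 (hardness).** *Take $\lambda=0$. From a 3-CNF formula, one can construct in polynomial time a finite MDP with $A=2$ and a rate $\varepsilon\ge1/\mathrm{poly}(L)$, where $L$ is the number of variables plus clauses plus two, such that:*

- *if the formula is unsatisfiable, then $k^\star\le2$ and tabular FQI makes $\mathrm{poly}(L)$ mistakes in expectation from every initialization;*
- *if it is satisfiable, then $k^\star\ge L$ and, from some initialization, tabular FQI makes at least $2^{L-2}$ mistakes with probability at least $1/2$.*

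*Deciding whether $k^\star\le2$ is coNP-complete.*

### 6.4 Proof Sketch of Theorem 3

The difficult case is the lower bound with ties. A tied deviation can become greedy through luck and then collect samples without any coin firing. We must limit this free exploration.

Draw each pair's sequence of samples in advance. Call a sample size $n$ *pessimistic* if every pair is underestimated by at least $n^{-1/2}$ while it has between $n$ and $2n$ samples. We also require that no pair is appreciably overestimated once it has $\theta n$ samples, for a small constant $\theta$, and that errors are small beyond $3n$ samples. This property does not depend on the agent's behavior. Brownian approximation and the ergodic theorem show that it holds for a positive fraction of dyadic $n$.

At a pessimistic size, a deviation can be greedy only if it leads to a pair with fewer than $\theta n$ samples. Following it exhausts those pairs, so most of its samples between $n$ and $2n$ must come from coins. Its total count is therefore comparable to the number of coins fired at its state. Each additional level of depth then costs a factor of order ε.

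## 7 Related Work

The closest work is Dann et al. (2022). We use their algorithm, and the proof of Theorem 1(a) follows the regression and eluder argument that they adapt from Jin et al. (2021). Xu et al. (2024) extend the myopic exploration gap to multiple tasks. Liu and Brunskill (2018) and Laidlaw et al. (2023) give sufficient conditions for learning from random actions. Nanda and Chen (2025) and Singh et al. (2026) prove finite-time upper bounds for online Q-learning without optimism. Classical convergence results assume that every pair is tried infinitely often (Watkins and Dayan, 1992; Singh et al., 2000). We know of no earlier instance-wise matching bounds for ε-greedy in MDPs.

The idea that a wrong model can survive on its own data is old (Borkar and Varaiya, 1979; Fudenberg and Levine, 1993). Slivkins, Xu and Zuo (2025) use it to characterize sublinear regret of the purely greedy algorithm for finite model classes, including episodic RL. Self-error is a quantitative, model-free relative of their self-identifiability condition. With constant $\varepsilon>0$, learning in a finite MDP always succeeds eventually, so our question is how long it takes. Shi et al. (2026) study self-confirming traps caused by learned representations.

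Critical depth is modeled on Hajek's (1988) constant for simulated annealing and on mutation counting in evolutionary games (Young, 1993). Our process differs in retaining all its data. Schaul et al. (2022) observe that changes in the greedy policy can supply exploration in deep RL. Theorem 3 limits this effect in the tabular case, through a mechanism related to the hot stove effect of Denrell and March (2001). Theorem 2 uses the known-state technique of Kearns and Singh (2002). Boone and Maillard (2025) prove computational hardness for a different instance-dependent quantity, the optimal regret constant.

## 8 Conclusion and Future Work

The time that ε-greedy needs is governed by how rarely it tries an action that improves its current policy at some state. No improvement in return needs to be within reach.

Our bounds have four limitations. They describe the worst initialization, and the lower bound with function approximation needs a positive tolerance. The constants in Theorem 3 may be very large, so noise could still help at moderate ε. Finally, we do not determine the exponent in stochastic MDPs that have both ties and noiseless rewards.

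## Appendix A. Proofs for Function Approximation

**Proof of Lemma 1.** (a) Lemma 3 of Dann et al. states that
$$V^{\pi'}(x_1)-V^{\pi^f}(x_1)\le\sum_h\mathbb E_{\pi^f}[\mathcal E_hf]-\sum_h\mathbb E_{\pi'}[\mathcal E_hf].$$
For admissible $c$, Cauchy–Schwarz bounds the right side by $2\sqrt{Hc\,\sigma(f)}$.

(b) Let $\pi=\pi^f$. Telescoping gives $(f-Q^\pi)(z)=\mathbb E_\pi[\sum_{l\ge h}\mathcal E_lf\mid z]$ for a pair $z$ at step $h$. Since $\pi$ is greedy,
$$\mathrm{Adv}^\pi(x,a)\le(Q^\pi-f)(x,a)+(f-Q^\pi)(x,\pi(x)).$$
With $R=\sum_{l\ge h}(\mathcal E_lf)^2$, it follows that
$$(\mathrm{Adv}^\pi(x,a))_+^2\le2H\big(\mathbb E_\pi[R\mid x,a]+\mathbb E_\pi[R\mid x]\big).$$
Each expectation is at most twice its counterpart under $\tilde\pi$. Averaging under $\tilde\pi$ and summing over $h$ gives $G(\pi)\le8H^2\sigma(f)$.

For $f=\min(Q^\pi,V^\pi)$, we have $\max_af(x,a)=f(x,\pi(x))=V^\pi(x)$. Hence $\mathcal Tf=Q^\pi$ and $\mathcal Ef=-(\mathrm{Adv}^\pi)_+$. ∎

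**Proof of Theorem 1.** Fix $h$ and $g\in\mathcal F$. For the step-$h$ transition $(z_s,r_s,x_s')$ of episode $s$, put
$$e_s=(\mathcal E_hg)(z_s),\qquad \zeta_s=r_s+\max_ag_{h+1}(x_s',a)-(\mathcal T_hg_{h+1})(z_s).$$
The excess loss at episode $t$ is
$$X_t(g):=\mathcal L_h(g_h,g_{h+1})-\mathcal L_h(\mathcal T_hg_{h+1},g_{h+1})=\sum_{s<t}(e_s^2-2e_s\zeta_s).$$
Conditionally on the past and $z_s$, the variable $\zeta_s$ is centered and lies in an interval of length 2. By Hoeffding's lemma, $\exp(\pm\frac12\sum e_s\zeta_s-\frac18\sum e_s^2)$ are supermartingales.

Apply the maximal inequality, with a union bound over $h$ and over $1/T$-covers of $\mathcal F_h\times\mathcal F_{h+1}$. Passing to the cover changes each sum by $O(1)$. Thus, for any data collection process, with probability at least $1-\delta/2$,
$$\tfrac12\sum_{s<t}e_s^2-\iota\le X_t(g)\le\tfrac32\sum_{s<t}e_s^2+\iota\qquad\text{for all }g,\ h,\ t\le T.\tag{1}$$

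(a) Completeness gives $X_t(f_t)\le\beta$. By (1), $\sum_{s<t}(\mathcal E_hf_t)^2(z_s)\le b:=2(\beta+\iota)$. Fact 1 yields
$$\sum_{t\le T}(\mathcal E_hf_t)^2(z_t)\le1+\int_{T^{-1/2}}^12\omega\Big(\frac b{\omega^2}+1\Big)d\,\mathrm d\omega\le1+d(b\ln T+1).$$
Let $J_t\in[0,1]$ be the average over $h$ of these squared errors in episode $t$. Its conditional mean is $\sigma(f_t)/H$. Since $e^{-J}\le1-J/2$ on $[0,1]$, the process $\exp\sum_t(\sigma(f_t)/(2H)-J_t)$ is a supermartingale. With probability at least $1-\delta/2$,
$$\sum_{t\le T}\sigma(f_t)\le2H\sum_{t\le T}J_t+2H\ln(2/\delta).$$
The left side is at least $\sigma_\star\mathrm{Mis}_T$, which proves (a).

(b) Consider the process that always plays $\mathsf{expl}(f)$, and let $n=\min\{T-1,\lfloor\beta/(12\sigma(f))\rfloor\}$. By Markov's inequality, with probability at least $3/4$ the squared Bellman errors of $f$ along the first $n$ episodes sum to at most $\beta/3$.

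Suppose (1) also holds. Then, for all $t\le n+1$, all $h$ and all $g\in\mathcal F_h$,
$$\mathcal L_h(f_h,f_{h+1})-\mathcal L_h(g,f_{h+1})\le\beta/2+2\iota\le\beta.$$
On this event, the lazy solver keeps $f$ through episode $n+1$. ∎

## Appendix B. Proof of the Finite-Sample Bounds

Give each pair an independent *stack* of i.i.d. samples $(r_i,x_i')$. The $i$-th visit to the pair uses the $i$-th sample. Let $N_t(z)$ and $N_t(x)$ count visits before episode $t$. Conditional probabilities about the agent refer to its observed history, not to unread samples.

Two observations apply whenever the algorithm is started at $\pi$.

- **(O1)** An unvisited deviation is never greedy. Its value is zero, all values are nonnegative, and ties favor $\pi$.
- **(O2)** Until an improving pair is visited, $Q^{\pi_t}\le Q^\pi$ and $V^{\pi_t}\le V^\pi$. This follows by backward induction, since (O1) gives $\mathrm{Adv}^\pi(x,\pi_t(x))\le0$ for every $x$.

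Put $\kappa=\Delta/(8H)$. A pair is *accurate* if it has been visited and its empirical mean reward and transition law satisfy $|\hat r-\bar r|+\|\hat P-P\|_1\le\kappa$. By Hoeffding's inequality and Fact 2, the first $m$ samples of a stack are inaccurate with probability at most $2^{S+2}e^{-m\kappa^2/8}$.

Let $m_0$ be the least positive integer with $Z\sum_{m\ge m_0}2^{S+2}e^{-m\kappa^2/8}\le1/8$, and set $W=Zm_0$.

Let $\hat Q^\varpi$ be the value of a policy $\varpi$ in the empirical MDP, where an unvisited pair ends the episode and pays its initial value. These values lie in $[0,2]$. Moreover, $f_t\ge\hat Q^\varpi$, with equality for $\varpi=\pi_t$.

Write $\mathbb P_\varpi(U\mid z)$ for the probability, in the true MDP, of visiting a set $U$ by taking $z$ and then following $\varpi$. If $U$ contains all inaccurate pairs, then
$$|\hat Q^\varpi(z)-Q^\varpi(z)|\le\Delta/8+2\,\mathbb P_\varpi(U\mid z).\tag{2}$$
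Indeed, the difference is at most 2 on $U$. Elsewhere it is at most $\kappa$ plus the true expectation of the absolute difference at the next step.

**Proof of Theorem 2(a).** Condition on the history before episode $t$, and let $U$ be the set of inaccurate pairs. Suppose $\mathrm{Adv}^{\pi_t}(x,a)\ge\Delta$. Since $f_t(x,a)\le f_t(x,\pi_t(x))$, inequality (2) gives
$$\max\{\mathbb P_{\pi_t}(U\mid x,a),\ \mathbb P_{\pi_t}(U\mid x,\pi_t(x))\}\ge3\Delta/16.$$

As the states and actions of the episode are revealed one at a time, the conditional probability that it visits $U$ is a martingale. If the episode contains $(x,a)$, this martingale is at least $3\Delta/32$ either just before or just after $a$ is revealed. By Doob's inequality, the episode visits $U$ with probability at least $3\Delta q^+_\Delta(\pi_t)/32$.

The expected total number of visits to inaccurate pairs is at most $Zm_0+1/8\le2W$. Hence $\mathbb E\sum_tq_\Delta^+(\pi_t)\le22W/\Delta$. ∎

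**Proof of Theorem 2(b).** Let $I$ be the set of deviations with $\mathrm{Adv}^\pi>-\Delta$, and let $U_t=\{z:N_t(z)<m_0\}$. In episode $t$, call a state $x$:

- *young* if $\mathbb P_\pi(U_t\mid x,\pi(x))\ge\Delta/8$;
- *switched* if $\pi_t(x)\ne\pi(x)$.

Since $U_t$ shrinks, a state that is not young never becomes young.

Let $\tau$ be the first episode at whose start one of the following has occurred:

1. A pair with at least $m_0$ samples is inaccurate.
2. In some episode, a coin fired at or after a visit to a young or switched state.
3. A pair in $I$ was visited.

The first failure has probability at most $1/8$.

Fix $t<\tau$ and a switched state $x$, and let $z=(x,\pi_t(x))$. By (O1), $z$ was visited earlier, and its first visit required a coin. So $x$ was not young then and is not young now. Also $z\notin I$, so (O2) gives $Q^{\pi_t}(z)\le V^\pi(x)-\Delta$. On the other hand, (2) gives
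$$\hat Q^{\pi_t}(z)\ge\hat Q^\pi(x,\pi(x))\ge V^\pi(x)-3\Delta/8.$$
A second use of (2) shows that $\mathbb P_{\pi_t}(U_t\mid z)\ge\Delta/4$.

From a young state, $\pi_t$ reaches either $U_t$ or a switched state with probability at least $\Delta/8$, because it agrees with $\pi$ until then. Consequently, given the history up to its first young or switched state, an episode visits $U_t$ with probability at least
$$\tfrac12\cdot\tfrac\Delta8\cdot\tfrac\Delta4=\Delta^2/64.$$
At most $W$ episodes visit their set $U_t$. So, in expectation, at most $64W/\Delta^2$ episodes before $\tau$ meet a young or switched state. The probability that $\tau$ is caused by the second failure is therefore at most $64HW\varepsilon/\Delta^2\le1/8$.

Finally, visiting $I$ in an episode $t<\tau$ requires a coin at that step. Unless the second failure occurs, no state up to that step is switched. The path then has the same probability under $\tilde\pi_t$ as under $\tilde\pi$, and such paths have total probability at most $q_\Delta^-(\pi)$.

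Thus $\mathbb P(\tau\le T+1)\le1/4+Tq^-_\Delta(\pi)$ for every $T$, and (O2) completes the proof. ∎

## Appendix C. Proof of the Exact Order

For Theorem 3(a), let $\Delta$ be the smallest positive advantage over all policies. Every bad policy $\varpi$ satisfies $q^+_\Delta(\varpi)\ge\frac12p^H(\varepsilon/A)^{k^\star}$, so Theorem 2(a) applies.

For part (b), write $k=k^\star$. An episode of $\tilde\pi$ needs at least $k$ coins to visit an improving pair, which has probability at most $(H\varepsilon)^k$.

**No ties.** Apply Theorem 2(b), taking $\Delta$ to be the smallest absolute advantage of a deviation from $\pi$.

**Deterministic MDPs.** At most $S$ episodes visit a new state. With probability at least $1-SH\varepsilon$, no coin fires at or after the first new state of any episode. While this holds, $(x,\pi(x))$ has been visited for every visited state $x$. Until an improving pair is visited, backward induction gives $f_t=Q^\pi$ on visited pairs, and hence $\pi_t=\pi$. The probability of leaving this regime within $T$ episodes is at most $SH\varepsilon+T(H\varepsilon)^k$, which proves the claim.

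**Noisy rewards.** Set
$$c_0=(p/4)^H,\qquad\rho=\min\{c_0/3,\ 1/(2A)\},\qquad\theta=c_0/(8Z).$$
Call episode $t$ *calm* if no improving pair was visited before it and $N_t(x,a)\le\rho N_t(x)$ for every deviation $(x,a)$. Episode 1 is calm, and calm episodes are mistakes by (O2). Let $Y_t(x)$ count the coins fired at $x$ before episode $t$.

**Lemma 2.** *Start tabular FQI at $\pi$ in an MDP with noisy rewards. Allow each coin to have any history-dependent probability in $[0,1/2]$. There is a random nondecreasing function $\phi$, equal to zero on $[0,1)$, such that whenever episodes $1,\dots,t$ are calm,*
$$N_{t+1}(x,a)\le\phi(Y_{t+1}(x))\qquad\text{for every deviation }(x,a).\tag{3}$$
*For all $\delta,\eta>0$, there is a constant $K$, independent of the coin probabilities, such that*
$$\mathbb P\big(\phi(y)\le Ky^{1+\eta}\text{ for all }y\big)\ge1-\delta,\qquad \inf_y\mathbb P\big(\phi(y)\le Ky\big)\ge1-\delta.\tag{4}$$

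*Proof.* **Step 1: pessimistic sample sizes.** For a pair $w$, define from its stack
$$e_w(m)=\frac1m\sum_{i\le m}\big(r_i+V^\pi(x_i')-Q^\pi(w)\big).$$
The summands are centered and bounded, with positive variance. Call $n$ *pessimistic* if, for every $w$,
$$\begin{aligned}
e_w(m)&\le-n^{-1/2}&&\text{for }n\le m\le2n,\\
e_w(m)&\le n^{-1/2}/(3H)&&\text{for }m\ge\theta n,\\
e_w(m)&\ge-n^{-1/2}/(3H)&&\text{for }m\ge3n.
\end{aligned}\tag{5}$$

By Fact 3, there are independent nondegenerate Brownian motions $B_w$ with $|me_w(m)-B_w(m)|=O(\ln m)$ almost surely. Let $E_j$ be the event that, for every $w$, the function $u\mapsto2^{-j/2}B_w(2^ju)/u$ is:

- at most $-2$ on $[1,2]$;
- at most $1/(6H)$ on $[\theta,\infty)$;
- at least $-1/(6H)$ on $[3,\infty)$.

Since $\sup_{m\ge\theta n}\sqrt n\,(\ln m)/m\to0$, almost surely $E_j$ implies that $2^j$ is pessimistic for all large $j$.

We claim that $\mathbb P(E_0)>0$. The process $v\mapsto vB_w(1/v)$ is a Brownian motion, and $E_0$ constrains it only on $[0,1/\theta]$. The constraints hold throughout a uniform neighborhood of the path that is zero up to $1/3$, falls linearly to $-3$ at $1/2$, and then stays constant. That neighborhood has positive Wiener measure.

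The processes $s\mapsto e^{-s/2}B_w(e^s)$ are independent stationary Ornstein–Uhlenbeck processes, so they are jointly mixing. The indicators of $E_j$ therefore form a stationary ergodic sequence. By the ergodic theorem, the successive indices $j_i\ge0$ at which $E_j$ holds satisfy $j_{i+1}/j_i\to1$.

For $y\ge1$, let $b(y)$ be the least $2^j>y$ for which $E_j$ holds. We conclude that
$$\sup_{y\ge1}b(y)/y^{1+\eta}<\infty\quad\text{almost surely}.\tag{6}$$
Stationarity also shows that the family $\{b(y)/y:y\ge1\}$ is tight.

**Step 2: few episodes lead toward undersampled pairs.** A visit to $z$ in episode $s$ is *$n$-exposed* if following $\pi_s$ after $z$ can reach, with positive probability, a later pair $w$ with $N_s(w)<\theta n$.

Given the history up to the first $n$-exposed visit of an episode, the episode reaches such a pair with probability at least $(p/2)^H\ge c_0$. If $\theta n\ge1$, at most $Z\lceil\theta n\rceil\le c_0n/4$ episodes can ever do so. For dyadic $n\ge1/\theta$, binomial domination and the Chernoff bound give
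$$\mathbb P(\text{at least }n/2\text{ episodes contain an }n\text{-exposed visit})\le e^{-c_0n/16}.$$

These bounds are summable and do not depend on the coin probabilities. Together with Step 1 and the strong law, they give a finite random $n_0\ge1/\theta$ with three properties:

1. Every $2^j\ge n_0$ for which $E_j$ holds is pessimistic.
2. For every dyadic $n\ge n_0$, fewer than $n/2$ episodes contain an $n$-exposed visit.
3. For every $m\ge n_0$, each possible successor appears at least $pm/2$ times among the first $m$ samples of each stack.

The thresholds for properties 1 and 3 depend only on the stacks and the Brownian motions. Hence $n_0$ is tight, uniformly over the coin probabilities.

Define $\phi(y)=2b(\max\{2y,n_0\})$ for $y\ge1$. The first bound in (4) follows from (6) and $\max\{2y,n_0\}\le2n_0y$. The second follows from $\phi(y)=2\max\{b(2y),b(n_0)\}$ and tightness.

**Step 3: crossing a pessimistic size requires coins.** Suppose episodes $1,\dots,t$ are calm, and let $z=(x,a)$ be a deviation. If $Y_{t+1}(x)=0$, then (3) follows from (O1). Otherwise, put $n=\phi(Y_{t+1}(x))/2$ and suppose that $N_{t+1}(z)\ge2n$. This $n$ is pessimistic and exceeds both $n_0$ and $2Y_{t+1}(x)$.

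There are $n$ episodes $s\le t$ that visit $z$ with $n\le N_s(z)<2n$. Fix one. Calmness gives $N_s(x)\ge3n/c_0$. It also gives $N_s(x',\pi(x'))\ge N_s(x')/2$ at every state $x'$.

By property 3, counts fall by a factor of at most $4/p$ from one pair to the next along a feasible $\pi$-path from $x$, as long as they exceed $n_0$. By induction along the path, every pair on it has at least $c_0N_s(x)\ge3n$ samples.

Let $u(x')=\max_{a'}f_s(x',a')-V^\pi(x')$. At every visited pair,
$$f_s(w)=Q^\pi(w)+e_w(N_s(w))+\hat P_wu.\tag{7}$$
Unroll (7) along $\pi$, using $u(x')\ge f_s(x',\pi(x'))-V^\pi(x')$ and the third line of (5). This gives
$$f_s(x,\pi(x))\ge V^\pi(x)-\tfrac13n^{-1/2}.$$

Now suppose the visit to $z$ is not $n$-exposed. Every later pair reachable under $\pi_s$ then has at least $\theta n$ samples. These pairs and $z$ have all been visited, so none is improving. Unroll (7) along $\pi_s$, using the first line of (5) at $z$ and the second line afterwards. This gives
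$$f_s(z)\le V^\pi(x)-n^{-1/2}+\tfrac13n^{-1/2}<f_s(x,\pi(x)).$$
Thus $z$ was not greedy, and a coin fired at $x$.

By property 2, this applies to more than $n/2$ of the $n$ episodes. That contradicts $n>2Y_{t+1}(x)$. ∎

**Counting by depth.** Let $M_j(t)$ count the episodes among the first $t$ that visit a pair of depth at least $j$. If $D_\pi(x)=j$, then $N_{t+1}(x)\le M_j(t)$. The first pair of depth at least $j+1$ in an episode is a deviation at a state of depth exactly $j$. Therefore
$$M_{j+1}(t)\le\sum_{x:\,D_\pi(x)=j}\ \sum_{a\ne\pi(x)}N_{t+1}(x,a).\tag{8}$$

**Completion of Theorem 3(b).** Put $\eta=1/(2k)$. For $K\ge1$, define
$$T=\lfloor(2ZK^2\varepsilon)^{-k}\rfloor,\qquad\mu_j=(ZK^2\varepsilon)^jT.$$
The successive coins at each state are i.i.d. By Fact 4 and (4), we can choose $K$ independently of ε so that, with probability at least $1/2$, all of the following hold:

- $Y_t(x)\le K\varepsilon N_t(x)$ for all $t$ and $x$;
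- $\phi(y)\le Ky^{1+\eta}$ for all $y$;
- $\phi(K\varepsilon\mu_j)\le K^2\varepsilon\mu_j$ for $0\le j<k$.

Work on this event, with $K^2\sqrt\varepsilon\le\rho$. Suppose episodes $1,\dots,t$ are calm, where $t\le T$. Since $K\varepsilon\le1$ and $T^\eta\le\varepsilon^{-1/2}$, inequality (3) gives, for every deviation,
$$N_{t+1}(x,a)\le K\big(K\varepsilon N_{t+1}(x)\big)^{1+\eta}\le K^2\varepsilon T^\eta N_{t+1}(x)\le\rho N_{t+1}(x).$$

Next, $M_0(t)\le\mu_0$. If $M_j(t)\le\mu_j$, then (3) and (8) give $M_{j+1}(t)\le Z\phi(K\varepsilon\mu_j)\le\mu_{j+1}$. Hence $M_k(t)\le2^{-k}<1$, and no improving pair has been visited.

Episode $t+1$ is therefore calm. By induction, the first $T$ episodes are mistakes. ∎

**Proof of Corollary 1.** The expected regret is at most $H\varepsilon T+C\varepsilon^{-k^\star}$. Conversely, the suboptimal first action costs $\Omega(\varepsilon)$ in every episode. Each mistake costs $\Omega(1)$, because with probability at least $1/2$ none of the episode's $H$ coins fires. For $\varepsilon\le\varepsilon_0$, Theorem 3(b) therefore gives regret $\Omega(\varepsilon T+\min\{T,\varepsilon^{-k^\star}\})$. For larger ε, the regret is $\Omega(T)$. Optimizing over ε proves the claim. ∎

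## Appendix D. Proof of the Schedule Criterion

Both algorithms have the following property under any behavior:

**(C)** Almost surely, $f_t$ converges to a limit $f_\infty$, and $f_\infty=\mathcal Tf_\infty$ at every pair visited infinitely often.

This follows by backward induction on the step. At pairs visited infinitely often, use the strong law for FQI and Fact 5 for Q-learning. At other pairs, the empirical model (for FQI) or the table entry (for Q-learning) is eventually constant.

**Part (a).** There are finitely many policies, so some $\varpi$ satisfies $\sum_{t:\pi_t=\varpi}\varepsilon_t^{k^\star}=\infty$. By the conditional Borel–Cantelli lemma, every pair with $D_\varpi\le k^\star$ is visited infinitely often.

The policy $\varpi$ is greedy for $f_\infty$, and this set of pairs is closed under following $\varpi$. By (C) and backward induction, $f_\infty=Q^\varpi$ on the set. So the set contains no improving pair, and $\varpi$ is not bad.

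The same argument at depth zero shows that every policy that is greedy infinitely often has value $\max_af_\infty(x_1,a)=V^\varpi(x_1)$. None of these policies is bad.

**Part (b).** Let $j\le k^\star$ be the least positive integer with $\sum_t\varepsilon_t^j<\infty$. Draw $H$ coins in advance for each episode, and let $\Gamma_t$ be the event that fewer than $j$ of them fire in episode $t$.

Consider an auxiliary agent that always plays $\tilde\pi$ conditioned on $\Gamma_t$ and feeds its data to the learning rule. It visits only pairs of depth below $j$. It visits each of them infinitely often, since $\sum_t\varepsilon_t^{j-1}=\infty$.

All visited deviations have strictly negative advantage. By (C), (O1) and backward induction, its greedy policy eventually equals $\pi$ at every state of depth below $j$. Choose $t_0$ so that, with probability at least $1/2$, this holds for all $t>t_0$.

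The law of the real agent's first $t_0$ episodes dominates $\prod_{t\le t_0}(\varepsilon_t/A)^H$ times the auxiliary law. The event $\bigcap_{t>t_0}\Gamma_t$ is independent of those episodes. It has positive probability, because $\mathbb P(\Gamma_t^c)\le(H\varepsilon_t)^j\le1/2$ is summable.

Conditioned on this event and a common initial history, the two agents can be coupled to coincide for as long as the greedy policy equals $\pi$ at states of depth below $j$. With positive probability they coincide forever, and every episode after $t_0$ is a mistake.

**Part (c).** Write $k=k^\star$ and $\varepsilon_t\le C_1t^{-\gamma}$. Choose $\gamma'\in(1/k,\gamma)$, and put
$$\omega_j=1-j/k,\qquad\nu_j=(1-\gamma'/\omega_j)_+\quad(j<k).$$
Choose $\eta>0$ with $(1+\eta)\omega_j\nu_j\le\omega_{j+1}$ for all $j<k$. This is possible because $\gamma'>1/k$ and $\nu_{k-1}=0$. It also ensures $(1+\eta)\nu_j\le1$. Take $K$ from Lemma 2 with $\delta=1/4$, and choose $\zeta\in(0,1]$ with $K\zeta\le\min\{\rho,1/(2Z)\}$.

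Generate the coins from independent uniform variables. The $i$-th coin at $x$, if used in episode $t$, fires when $\upsilon_{x,i}\le\varepsilon_t$. For a state of depth $j<k$, define
$$\Sigma_x=\sum_{i>i_0}i^{-\nu_j}\,\mathbf 1\{\upsilon_{x,i}\le C_1i^{-\gamma/\omega_j}\}.$$
Since $\nu_j+\gamma/\omega_j>1$, its mean tends to zero as $i_0\to\infty$. Choose $i_0$ so that, with probability at least $3/4$, every $\Sigma_x\le\zeta$.

Condition on the positive-probability event that $\upsilon_{x,i}>1/2$ for all $x$ and all $i\le i_0$. This sets the corresponding coin probabilities to zero, so Lemma 2 applies with the same $K$. With conditional probability at least $1/2$, every $\Sigma_x\le\zeta$ and $\phi(y)\le Ky^{1+\eta}$ for all $y$. We show that all episodes are then calm.

Suppose episodes $1,\dots,t$ are calm. We prove by induction on $j$ that $M_j(s)\le s^{\omega_j}$ for all $s\le t$. The case $j=0$ is immediate.

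Assume the claim for some $j<k$, and let $x$ have depth $j$. Up to episode $t$, the $i$-th visit to $x$ occurs no earlier than episode $i^{1/\omega_j}$. Every coin fired at $x$ therefore contributes to $\Sigma_x$. If $N_{s+1}(x)\ge1$, it follows that $Y_{s+1}(x)\le\zeta N_{s+1}(x)^{\nu_j}$. By (3), every deviation at $x$ satisfies
$$N_{s+1}(x,a)\le K\zeta N_{s+1}(x)^{(1+\eta)\nu_j}\le\min\Big\{\rho N_{s+1}(x),\ \frac{s^{\omega_{j+1}}}{2Z}\Big\}.$$
Now (8) gives $M_{j+1}(s)\le s^{\omega_{j+1}}/2$, which completes the induction.

In particular, $M_k(t)=0$, so no improving pair and no state of depth at least $k$ has been visited. The displayed bound gives the ratio condition at all other states. Episode $t+1$ is therefore calm. ∎

## Appendix E. Proof of Hardness

Add a fresh variable $v$ and the clause $(\neg v\vee\neg v\vee\neg v)$, so that every satisfying assignment has a false variable. The formula now has $n$ variables and $m$ clauses, with $L=n+m\ge4$. Put $\Delta=1/(25L)$.

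**Locks.** Variable $i$ has a chain $\ell_{i,1},\dots,\ell_{i,L}$. At $\ell_{i,j}$, *quit* ends the episode with reward $(L-j)\Delta$. The action *go* advances, except at the last state, where it ends the episode with reward 1.

A policy sets variable $i$ to *true* if it goes everywhere in this lock. Its value $y_i$ at $\ell_{i,1}$ is then 1. Otherwise $y_i<1/25$.

**Lotteries.** Consider a clause whose positive and negative literals form multisets $J^+$ and $J^-$. Give it two single-action states, with values
$$v_{\rm stop}=\tfrac18\Big(\sum_{i\in J^+}y_i+|J^-|+2\Big),\qquad v_{\rm go}=\tfrac18\Big(\sum_{i\in J^-}y_i+\tfrac52\Big).$$
Each term $y_i/8$ is a transition of probability $1/8$ to $\ell_{i,1}$. The constant term is the probability of moving to a final state that pays 1. With the remaining probability, the episode ends without reward. We have
$$8(v_{\rm stop}-v_{\rm go})=\sum_{J^+}y_i+\sum_{J^-}(1-y_i)-\tfrac12.$$
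So $v_{\rm stop}-v_{\rm go}\ge1/25$ if the clause is satisfied, and $v_{\rm go}-v_{\rm stop}\ge1/25$ otherwise. Always $v_{\rm stop}\ge1/4$.

**Corridors.** Each clause also has states $c_1,\dots,c_{L+1}$, with the following actions.

- At each of them, *stop* leads to the first lottery.
- At $c_j$ with $j\le L$, *go* leads to the second lottery with probability $1/L$, and to $c_{j+1}$ otherwise.
- At $c_{L+1}$, *peek* leads with probability $1/8$ to a uniformly random one of the $nL$ lock states, and otherwise ends the episode. Its value is at most $1/8$.

The initial state moves uniformly to one of the $L$ lock or corridor entrances. Chains of single-action states make the MDP layered, with polynomial size. Set $\varepsilon=\Delta^2/(512HW)$.

**Satisfiable formulas.** Fix a satisfying assignment. Let $\pi$ go everywhere in true locks, quit everywhere in false locks, and stop everywhere in corridors. It is suboptimal because some lock is false.

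Every deviation has advantage at most $-\Delta$, except *go* at the last state of a false lock. These improving pairs have depth $L$, since routes through a corridor require more deviations than the lock itself. Thus $k(\pi)=L$ and $q^-_\Delta(\pi)\le(H\varepsilon)^L\le2^{-L}$. Theorem 2(b) gives the lower bound.

**Unsatisfiable formulas.** Let $\pi$ be suboptimal. Its assignment violates some clause. We find a pair with advantage at least $\Delta$ and depth at most 2, using the first case that applies.

1. *The policy peeks at some $c_{L+1}$ that can be reached with at most one deviation.* Stopping there has advantage at least $1/8$.

2. *The policy stops at some $c_j$, $j\le L$, in a violated corridor.* Take the first such $j$. Since case 1 fails, $V^\pi(c_{j+1})$ is a convex combination of $v_{\rm stop}$ and $v_{\rm go}$, and so is at least $v_{\rm stop}$. Going at $c_j$ has advantage at least $(v_{\rm go}-v_{\rm stop})/L\ge\Delta$.

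3. *Some lock is false.* Since case 2 fails, $\pi$ traverses a violated corridor, reaching its end with probability $(1-1/L)^L\ge1/4$. A peek can then reach the last state at which $\pi$ quits in the false lock. Going there has advantage at least $24/25$.

4. *None of the above holds.* All locks and all violated corridors are then played optimally. So $\pi$ is suboptimal from the entrance of a satisfied corridor, where stopping is optimal. It must go at $c_1$, and stopping there has advantage at least $\Delta$.

In every case, the transition probabilities along the exhibited path have product at least $1/(32L^3)$. Hence $k^\star\le2$ and $q^+_\Delta(\pi)\ge\varepsilon^2/(256L^3)$. Theorem 2(a) gives the upper bound.

Finally, a suboptimal policy with $k(\pi)>2$ certifies that $k^\star>2$. For rational input, it can be checked in polynomial time by policy evaluation and a shortest-path computation. ∎

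## Appendix F. Supporting Technical Results

For a function class $\mathcal G$, let $\dim(\mathcal G,\omega)$ be the greatest length of a sequence of points $z_i$ such that, for some $\omega'\ge\omega$, each $i$ admits $g\in\mathcal G$ with $\sum_{j<i}g(z_j)^2\le\omega'^2<g(z_i)^2$. This is nonincreasing in $\omega$. The dimension used in Section 2 is $\max_h\dim(\mathcal E_h\mathcal F,T^{-1/2})$.

**Fact 1** (Russo and Van Roy, 2013; in this form, Jin et al., 2021). If $g_t\in\mathcal G$ and $\sum_{s<t}g_t(z_s)^2\le b$ for all $t$, then $|g_t(z_t)|>\omega$ for at most $(b/\omega^2+1)\dim(\mathcal G,\omega)$ indices $t$.

**Fact 2** (Weissman et al., 2003). The empirical law of $m$ i.i.d. samples from a distribution $P$ on $n$ points satisfies $\mathbb P(\|\hat P-P\|_1\ge u)\le2^ne^{-mu^2/2}$.

**Fact 3** (Komlós, Major and Tusnády, 1976). The partial sums $S_m$ of bounded, centered i.i.d. variables can be coupled with a Brownian motion $B$ of the same variance so that $|S_m-B(m)|=O(\ln m)$ almost surely.

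**Fact 4** (maximal inequality for averages). For nonnegative i.i.d. variables $X_i$ with mean $\mu>0$, we have $\mathbb P(\sup_m m^{-1}\sum_{i\le m}X_i>K\mu)\le1/K$.

**Fact 5** (Robbins–Monro averaging). Let $y_{n+1}=(1-\eta_n)y_n+\eta_nX_n$, with step sizes as in Section 6.2 and bounded adapted $X_n$. Almost surely on the event that the conditional means of $X_n$ converge, $y_n$ converges to the same limit.
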